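# Limits of Spectral Sparsification for Gaussian Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral-ATOMO reduces communication in distributed training by replacing a gradient matrix with an unbiased low-rank estimate. We ask how much this can gain over sparsifying in a well-chosen fixed basis. Suppose the gradient is an $n\times m$ Gaussian matrix with arbitrary known mean and covariance, and that $\max\{n,m\}\ge 32$. We count transmitted real numbers as in ATOMO, and average the count over gradients. We prove that every unbiased low-rank estimator has at least the variance of entry-wise sparsification in the principal component basis, at the same cost. This holds at every budget, with no loss in constants. The same entry-wise scheme is optimal for ATOMO's independent sampling over all linear atomic decompositions, including overcomplete ones. Finally, a linear sketch whose sampling ignores the gradient matches every unbiased low-rank estimator using at most $14/9$ times the communication. This factor tends to $1$ as the matrix becomes more rectangular.

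## 1 Introduction

Workers in a distributed training system can spend more time exchanging gradients than computing them. A common remedy is to send a sparse, unbiased estimate of each gradient. The price is extra variance, which slows down stochastic gradient methods.

The ATOMO framework of Wang et al. [1] treats this trade-off for any decomposition of the gradient into atoms. Once the atoms are given, it finds the sampling probabilities of least variance. The choice of atoms is left open. For matrices, [1] compares the entries with the singular value decomposition (SVD), and shows that either can win by a factor that grows with the dimension. In their experiments, the SVD version, called Spectral-ATOMO, trains faster.

That comparison uses the standard basis. The SVD adapts its atoms to each gradient, but must transmit them. A fixed basis can be adapted to the *distribution* of the gradient, and then costs nothing to send. It is natural to ask which kind of adaptation is worth more. We study this for Gaussian gradients, the usual approximation for large mini-batches.

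**Our Contributions.** Let the gradient be an $n\times m$ Gaussian matrix, $n\le m$, whose mean and covariance are known to both ends. We make no assumption on the covariance. As in [1], a coefficient costs one number and a rank-one atom costs $n+m$ numbers. Budgets are averages over both the gradient and the sampling.

We first show that sampling principal components against a fixed threshold is optimal for ATOMO over all linear decompositions (Theorem 2). These include Fourier and wavelet bases, and frames with linear coefficient maps.

Our main result is that, for $m\ge32$, no unbiased low-rank estimator improves on this scheme at equal cost (Theorem 7). The estimator may know the covariance, choose its rank adaptively, and use factors other than the singular vectors.

The cost model of [1] does not charge for indices, so we also compare with a sketch that needs none. For $m\ge 32$, it matches every unbiased low-rank estimator once its budget is multiplied by $1+\eta$, where
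$$
\eta=\min\Big\{\frac59,\ \frac{n+1}{2m-n-1}\Big\}. \tag{1}
$$
The reshaping in [1] turns a $3\times3$ convolution with 64 input and 64 output channels into a matrix with sides 18 and 2048. In that case $\eta<0.005$.

**Relation to Prior Work.** The closest results are those of Benzing et al. [2] and Barnes, Cameron and Howard [3]. They find the optimal unbiased rank-$r$ approximation of a *fixed* matrix in terms of its singular values, and we use their duality argument in Lemma 3. Their results do not say how these singular values behave for a random gradient. We bound the optimal variance in terms of the covariance eigenvalues alone. We are not aware of an earlier bound of this kind.

Principal components are known to be optimal in several models of Gaussian transform coding [4, 5]. Mallat and Zeitouni [6] conjectured that they are also the best orthonormal basis for keeping the $k$ largest coefficients, and approximate versions appear in [7, 8]. These works compare one fixed basis with another. Our budget is an average, and we make no claim about that conjecture. For orthonormal bases, Theorem 2 follows from the majorization argument familiar in this literature. Sampling by capped magnitudes appears in [1, 9], and keeping one threshold across gradients is studied for biased sparsification in [10].

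A qualitative ancestor of Theorem 7 is Flanders' theorem [11]: a linear space of $n\times m$ matrices of rank at most $r$ has dimension at most $r\max\{n,m\}$. This settles the case of zero variance. Our Lemma 4 is in the spirit of Perlman and Olkin's comparison of central and noncentral Gaussian matrices [12]. Our coupling follows the Stein kernel and martingale embedding bounds of [13, 14].

## 2 Problem Setup

We equip $\mathbb R^{n\times m}$ with the Frobenius norm $\|\cdot\|$, assume $n\le m$, and set $N=nm$. We write $s_i(\cdot)$ for singular values, and $g,g_1,g_2,\dots$ for independent standard normal variables. The gradient is
$$
X=\bar X+\sum_{j=1}^N\sigma_jg_jE_j .
$$
Here the *principal components* $E_j$ form an orthonormal eigenbasis of the covariance $\Sigma$, with eigenvalues $\sigma_j^2\ge0$. Let $d=\operatorname{rank}\Sigma$.

An estimator $\widehat X$ is *unbiased* if $\mathbb E[\widehat X\mid X]=X$. Its *variance* is $\mathbb E\|\widehat X-X\|^2$, the amount it adds to the second moment of the gradient.

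Given a decomposition $X=X_0+\sum_i\lambda_ia_i$ with $X_0$ fixed and $\|a_i\|=1$, ATOMO keeps each term independently with probability $p_i$ and rescales it by $1/p_i$. We allow $p_i=0$ only if $\lambda_i=0$. By independence,
$$
\mathbb E\|\widehat X-X\|^2=\mathbb E\sum_i\lambda_i^2\Big(\frac1{p_i}-1\Big).
$$
If the atoms are fixed, the *cost* is $\mathbb E\sum_ip_i$. The cost of a low-rank estimator is $(n+m)\,\mathbb E\operatorname{rank}\widehat X$.

It is convenient to charge a price $u^2$ for each number sent. For $u>0$, define
$$
\psi_u(x):=u^2-(u-|x|)_+^2=\min_{0\le p\le1}\Big\{x^2\Big(\frac1p-1\Big)+u^2p\Big\}. \tag{2}
$$
The minimum is attained at $p=\min\{1,|x|/u\}$. As a function of $|x|$, $\psi_u$ is concave and nondecreasing, and it vanishes at $0$.

## 3 Sparsifying the Principal Components

We use two schemes, both with $X_0=\bar X$, atoms $E_j$ and coefficients $\lambda_j=\sigma_jg_j$.

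- The **threshold scheme** takes $p_j=\min\{1,|\lambda_j|/u\}$.
- The **oblivious scheme** takes $p_j=\min\{1,\sigma_j/u\}$.

For a budget $0<K<d$, we choose the constant $u$ in each scheme so that the cost is $K$. For $K\ge d$, we send all nonzero coefficients. We denote the resulting variances by $V^*(K)$ and $V^\circ(K)$, respectively. The oblivious scheme is a random linear map of $X-\bar X$, and with a shared seed it sends no indices.

**Lemma 1.** *For every $K>0$,*
$$
V^*(K)=\sup_{u>0}\Big\{\sum_j\mathbb E\psi_u(\sigma_jg)-Ku^2\Big\},\qquad
V^\circ(K)=\sup_{u>0}\Big\{\sum_j\psi_u(\sigma_j)-Ku^2\Big\}.
$$
*Moreover, $V^*(K)\le\frac2\pi V^\circ(K)$.*

**Definition 1.** A decomposition $X=X_0+\sum_i\lambda_i(X)a_i$ is *linear* if it has finitely many fixed unit atoms and each $\lambda_i$ is an affine function. The atoms need not be orthogonal or linearly independent.

**Theorem 2.** *Apply ATOMO to a linear decomposition of the Gaussian matrix $X$, with any probabilities $p_i(X)$ of cost at most $K$. Then its variance is at least $V^*(K)$.*

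Thus $V^*(K)$ is the exact optimum over linear decompositions. The proofs of Theorem 2 and of all lemmas are in Appendix A.

## 4 A Lower Bound for Spectral-ATOMO

The SVD is not a linear decomposition, so it requires a different argument. For random matrices $X$ and $W$, let $\mathcal W^2(X,W)$ be the infimum of $\mathbb E\|X-W\|^2$ over all couplings. Define
$$
F(W)=\sum_{i=1}^n\min\{s_i(W)^2,\ n+m\}.
$$
We begin with an averaged form of the duality bound in [2, 3].

**Lemma 3.** *For every unbiased $\widehat X$ and every square-integrable random matrix $W$,*
$$
\mathbb E\|\widehat X-X\|^2+(n+m)\,\mathbb E\operatorname{rank}\widehat X\ \ge\ \mathbb EF(W)-\mathcal W^2(X,W).
$$

We therefore look for a $W$ that is far from low rank but close to $X$. We will take the sum of a Gaussian matrix and an independent isotropic noise. Gaussian noise is unsuitable, since its squared singular values reach about $(\sqrt n+\sqrt m)^2$, beyond the cutoff in $F$. Noise with orthogonal rows has the opposite problem: for square matrices, it is too far from Gaussian for our coupling. We use something in between.

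For the rest of this section, assume $m\ge32$ and set
$$
q=\Big\lfloor \tfrac3{10}(n-1)\Big\rfloor,\qquad M=m+q.
$$
Let $Z$ be uniform on $\{Z\in\mathbb R^{n\times M}:ZZ^T=MI\}$, and let $\Xi$ consist of the first $m$ columns of $Z$. The entries of $\Xi$ are centered and uncorrelated, with variance $1$. Its law is invariant under orthogonal transformations on either side.

Since $\Xi\Xi^T\preceq MI$, we have $\mathbb EF(\Xi)=nm$. The next lemma shows that no shift can lower this value.

**Lemma 4.** *For every fixed $x\in\mathbb R^{n\times m}$, we have $\mathbb EF(x+\Xi)\ge nm$.*

Next we bound the distance to $X$. For $v>0$ and $t\ge0$, let
$$
h_v(t)=\frac{1+t(t+\sqrt v)}{\sqrt{1+(t+\sqrt v)^2}},\qquad
C_v(\sigma,t)=1+t^2+\sigma^2-2\sigma h_v(t).
$$

**Lemma 5.** *Let $v\ge\eta$ and $t_1,\dots,t_N\ge0$. Let $Y$ be independent of $\Xi$ and distributed as $\sum_jt_jg_jE_j$. Then*
$$
\mathcal W^2(X,\ \bar X+Y+\Xi)\le\sum_jC_v(\sigma_j,t_j).
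$$

This bound separates over the principal components, although the coordinates of $\Xi$ are dependent. It remains to choose each $t_j$.

**Lemma 6.** *For every $\sigma\ge0$, the following hold.*

1. *Some $t\ge 0$ satisfies $C_{5/9}(\sigma,t)\le1-\mathbb E\psi_1(\sigma g)$.*
2. *For every $v>0$, some $t\ge 0$ satisfies $C_v(\sigma,t)\le1-\psi_\gamma(\sigma)$, where $\gamma=(1+v)^{-1/2}$.*

Together, these lemmas give our main result.

**Theorem 7.** *Let $X$ be an $n\times m$ Gaussian matrix with any mean and covariance, where $n\le m$ and $m\ge32$. Let $K>0$, and let $\widehat X$ be unbiased with $(n+m)\,\mathbb E\operatorname{rank}\widehat X\le K$. Then, with $\eta$ as in (1),*

1. $\mathbb E\|\widehat X-X\|^2\ge V^*(K)$;
2. $\mathbb E\|\widehat X-X\|^2\ge V^\circ((1+\eta)K)\ge\frac\pi2V^*((1+\eta)K)$.

*Proof.* Take $W=\bar X+Y+\Xi$. Conditioning on $Y$ and applying Lemma 4 gives $\mathbb EF(W)\ge N$. By Lemmas 3 and 5, for every $v\ge\eta$,
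$$
\mathbb E\|\widehat X-X\|^2+K\ge\sum_j\big(1-C_v(\sigma_j,t_j)\big).
$$
Apply this to $X/u$ and $\widehat X/u$, and multiply by $u^2$. With $v=5/9$, the first part of Lemma 6 yields
$$
\mathbb E\|\widehat X-X\|^2\ge\sum_j\mathbb E\psi_u(\sigma_jg)-Ku^2.
$$
With $v=\eta$ and $w=u/\sqrt{1+\eta}$, the second part yields
$$
\mathbb E\|\widehat X-X\|^2\ge\sum_j\psi_w(\sigma_j)-(1+\eta)Kw^2.
$$
Now take suprema and use Lemma 1. ∎

The bounds depend only on the shape and the covariance eigenvalues. They still hold if the low-rank method first subtracts a fixed matrix or applies a fixed isometry of $\mathbb R^{n\times m}$, such as a permutation of the entries.

The second bound also gives a comparison for ATOMO with a fixed budget per gradient. Run Algorithm 1 of [1] on the principal components of $X-\bar X$, with budget $\min\{(1+\eta)K,d\}$. It minimizes the variance for each gradient, so it does at least as well as the oblivious scheme.

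## 5 Examples

**The price of a rank-one atom.** Let $X$ have $r$ rows of independent standard normal entries, with all other rows zero. Then $\widehat X=X$ has rank $r$ and variance zero, while $V^*(K)>0$ for $K<rm$. So the first part of Theorem 7 fails if $n+m$ is replaced by any number below $m$. The price $n+m$ is therefore optimal up to a factor $1+n/m$.

**The factor $\pi/2$.** Let $\bar X=0$ and $\Sigma=I$. Send $X/p$ with probability $p$, and nothing otherwise. This costs $K=pn(n+m)$ and has variance $N(1/p-1)$. By Cauchy–Schwarz,
$$
V^*(K')\ge\frac{(\mathbb E\sum_j|\lambda_j|)^2}{K'}-N=\frac{2N^2}{\pi K'}-N.
$$
Letting $p\to0$ and then $m/n\to\infty$ shows that $\pi/2$ in Theorem 7 cannot be replaced by a larger absolute constant.

**Non-Gaussian gradients.** Let $X=\sqrt N\,ab^T$, where $a$ and $b$ are independent uniform unit vectors. Its covariance is $I$, and its SVD describes it exactly at cost $n+m$.

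In any orthonormal basis, each coefficient has $\mathbb E\lambda^2=1$ and $\mathbb E\lambda^4\le9$. Hence $\mathbb E|\lambda|\ge1/3$ by Hölder's inequality. At cost $n+m$, entry-wise ATOMO then has variance at least $N^2/(9(n+m))-N$. Thus Theorem 7 does not extend to all distributions with a given covariance.

## 6 Conclusion

We compared atomic decompositions for Gaussian gradients with known mean and covariance, under an average budget. Threshold sampling of the principal components is optimal for ATOMO over linear decompositions. When the longer side of the matrix is at least 32, it is also at least as good as every unbiased low-rank estimator.

This is consistent with the experiments in [1], since a full covariance is expensive to learn and to apply. It does narrow down where an advantage of the SVD can come from: non-Gaussian structure, or a mean and covariance that the competing basis does not exploit.

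Several questions remain. We do not know whether the size restriction is needed, or what the best price between $m$ and $n+m$ is. It would also be interesting to treat tensor atoms, and low-rank methods that first apply a non-orthogonal preconditioner.

## A Proof of results

### A.1 Proof of Lemma 1

Suppose $K<d$. By (2), each scheme has variance at least the corresponding expression in braces, for every $u$. Equality holds at the scheme's own threshold.

If $K\ge d$, both expressions are nonpositive because $\psi_u\le u^2$, and both tend to $0$ as $u\to0$.

Finally, let $b=\mathbb E|g|=\sqrt{2/\pi}$. Jensen's inequality gives $\mathbb E\psi_u(\sigma g)\le\psi_u(b\sigma)=b^2\psi_{u/b}(\sigma)$. Since $Ku^2=b^2K(u/b)^2$, the last claim follows. ∎

### A.2 Proof of Theorem 2

We use Rotfel'd's inequality [15]. It states that if $f:[0,\infty)\to[0,\infty)$ is concave and $f(0)=0$, then
$$
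\sum_jf(s_j(A+B))\le\sum_jf(s_j(A))+\sum_jf(s_j(B)).
$$

View $X=\bar X+\Sigma^{1/2}G$ as a vector in $\mathbb R^N$, with $G$ standard Gaussian, and write $\lambda_i=c_i+\langle w_i,G\rangle$. Comparing linear parts gives $\Sigma^{1/2}=\sum_ia_iw_i^T$. The $i$-th summand has rank at most one and norm $\|w_i\|$.

Apply the inequality with $f(\sigma)=\mathbb E\psi_u(\sigma g)$ to get
$$
\sum_j\mathbb E\psi_u(\sigma_jg)\le\sum_i\mathbb E\psi_u(\|w_i\|g)\le\sum_i\mathbb E\psi_u(\lambda_i).
$$
The last step holds because shifting a centered normal variable stochastically increases its absolute value. By (2), the right side is at most $\mathbb E\|\widehat X-X\|^2+Ku^2$. Lemma 1 completes the proof. ∎

### A.3 Proof of Lemma 3

We may assume that the variance is finite. Take any coupling of $X$ and $W$, and draw $\widehat X$ independently of $W$ given $X$. Unbiasedness gives
$$
\mathbb E\|\widehat X-W\|^2=\mathbb E\|\widehat X-X\|^2+\mathbb E\|X-W\|^2.
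$$
If $\widehat X$ has rank $r$, the Eckart–Young theorem gives
$$
\|\widehat X-W\|^2+(n+m)r\ge\sum_{i>r}s_i(W)^2+(n+m)r\ge F(W).
$$
Take expectations and optimize over couplings. ∎

### A.4 Proof of Lemma 4

We first record the moments of a uniformly random rank-$r$ orthogonal projection $\Pi$ of $\mathbb R^M$:
$$
\mathbb E\Pi_{11}^2=\frac{r(r+2)}{M(M+2)},\quad
\mathbb E\Pi_{12}^2=\frac{r(M-r)}{M(M-1)(M+2)},\quad
\mathbb E\Pi_{11}\Pi_{22}=\frac{r(rM+r-2)}{M(M-1)(M+2)}. \tag{3}
$$
The first follows from $\Pi_{11}\sim\mathrm{Beta}(r/2,(M-r)/2)$. The others follow from it by symmetry, using $\Pi^2=\Pi$ and $\operatorname{tr}\Pi=r$.

We also need a form of the bound on trace distance by a $\chi^2$-divergence (cf. [16]). For symmetric $B$ and positive $z_1,\dots,z_n$,
$$
\operatorname{tr}|B|\le\frac12\sum_iz_i+\sum_{i,l}\frac{B_{il}^2}{z_i+z_l}. \tag{4}
$$
To see this, write $\operatorname{tr}|B|=\sum_{i,l}J_{il}B_{il}$ with $J$ symmetric and orthogonal. Then sum the inequalities $J_{il}B_{il}\le J_{il}^2(z_i+z_l)/4+B_{il}^2/(z_i+z_l)$.

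**Reduction.** By invariance, assume that $x$ is diagonal with entries $x_1,\dots,x_n\ge0$. Put
$$
\varepsilon=n-q\ge0.7n,\qquad Q=MI-\Xi\Xi^T\succeq0,
$$
and
$$
A=(x+\Xi)(x+\Xi)^T-(n+m)I=xx^T+x\Xi^T+\Xi x^T-Q-\varepsilon I.
$$
We have $F(x+\Xi)=\|x+\Xi\|^2-\operatorname{tr}A_+$, where $A_+$ is the positive part of $A$. It therefore suffices to prove $\mathbb E\operatorname{tr}A_+\le\|x\|^2$.

Call $i$ *light* if $x_i^2\le4\varepsilon/3$, and *heavy* otherwise. Let $Q_L$ be the principal block of $Q$ on the light indices, padded with zeros. Set $B=A+Q_L$. Since $B\succeq A$, we have $\operatorname{tr}A_+\le\operatorname{tr}B_+$.

**Moments of $B$.** The matrix $Q/M$ is the $n\times n$ corner of a uniformly random rank-$q$ projection. By (3),
$$
\mathbb EQ=qI,\qquad\operatorname{Var}Q_{ii}\le2q,\qquad\mathbb EQ_{il}^2\le q\quad(i\ne l).
$$
The entries of $Q$ are uncorrelated with those of $\Xi$, by the symmetry $\Xi\mapsto-\Xi$. Define
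$$
(\varepsilon_i,b_i)=\begin{cases}(\varepsilon,\ x_i^2)&i\text{ light},\\(n,\ x_i^2+q)&i\text{ heavy}.\end{cases}
$$
Then
$$
\mathbb EB_{ii}=x_i^2-\varepsilon_i,\qquad\operatorname{Var}B_{ii}\le4b_i,\qquad\mathbb EB_{il}^2\le b_i+b_l\quad(i\ne l).
$$
Apply (4) with $z_i=x_i^2+\varepsilon_i$. Using $z_l\ge\varepsilon$ and $(x_i^2-\varepsilon_i)^2=z_i^2-4\varepsilon_ix_i^2$, we obtain
$$
\mathbb E\operatorname{tr}|B|\le\sum_iz_i+\sum_i\frac2{z_i}\left[b_i\Big(n-\frac{(n-1)\varepsilon}{z_i+\varepsilon}\Big)-\varepsilon_ix_i^2\right]. \tag{5}
$$

**Each bracket in (5) is nonpositive.** For light $i$, this follows from
$$
\frac{(n-1)\varepsilon}{x_i^2+2\varepsilon}\ge\frac3{10}(n-1)\ge q.
$$
For heavy $i$, the claim is equivalent to
$$
nq(x_i^2+n+\varepsilon)\le(n-1)\varepsilon(x_i^2+q).
$$
Since $q\le0.3(n-1)$, it is enough to show that $\varepsilon(x_i^2+q)-0.3n(x_i^2+n+\varepsilon)\ge0$. This expression increases with $x_i^2$. At $x_i^2=4\varepsilon/3$ it equals $\varepsilon^2/3+0.3n\varepsilon-0.3n^2$, which is positive because $\varepsilon\ge0.7n$.

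We conclude that
$$
\mathbb E\operatorname{tr}B_+=\tfrac12\mathbb E\big[\operatorname{tr}B+\operatorname{tr}|B|\big]\le\tfrac12\sum_i\big(x_i^2-\varepsilon_i+z_i\big)=\|x\|^2.\qquad∎
$$

### A.5 Proof of Lemma 5

We realize both laws as stationary diffusions driven by the same Brownian motion.

**A diffusion for $\Xi$.** Let $\mathcal M=\{Z:ZZ^T=MI\}$ carry the Euclidean metric. Its dimension is $nM(1-y)$, where $y=(n+1)/(2M)$. The normal space at $Z$ is $\{SZ:S=S^T\}$. With $O=Z/\sqrt M$, the projection onto the tangent space is
$$
P(H)=H-\tfrac12(HO^T+OH^T)O.
$$

Let $\Delta Z$ be the Laplace–Beltrami operator applied to the coordinates. It is a normal vector, so $\Delta Z=SZ$ with $S$ symmetric. For each $U\in O(n)$ there is $V\in O(M)$ with $UZV^T=Z$. Hence $S$ commutes with every $U$ and is scalar. From
$$
0=\Delta\|Z\|^2=2\dim\mathcal M+2\langle Z,\Delta Z\rangle
$$
we get $\Delta Z=-(1-y)Z$.

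Put $c=1/(1-y)$. The diffusion with generator $c\Delta$ preserves the uniform law and satisfies
$$
dZ_s=-Z_s\,ds+\sqrt{2c}\,P\,dB_s,
$$
where $B$ is a standard Brownian motion [17, Chapter 3]. Its first $m$ columns $\Xi_s$ have drift $-\Xi_s$ and covariance rate $2\tau_s$. Here $\tau\succeq0$ is the compression of $cP$ to matrices supported on those columns.

**Moments of $\tau$.** We claim that
$$
\mathbb E\tau=I,\qquad\mathbb E\tau^2\preceq(1+\eta)I. \tag{6}
$$
The operators $\mathbb EP$ and $\mathbb E\tau^2$ commute with orthogonal transformations on both sides of their domains, so they are scalar. Taking the trace gives $\mathbb EP=(1-y)I$, which proves the first claim.

For the second, let $H$ have a single $1$ in position $(1,1)$, and let $\Pi=O^TO$. For $k\ne1$, the $k$-th column of $P(H)$ is $-\frac12(\Pi_{1k}e_1+O_{1k}Oe_1)$. Let $\zeta$ be its expected squared norm. By exchangeability of the rows of $O$ and (3),
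$$
4\zeta=\Big(1+\frac2n\Big)\mathbb E\Pi_{12}^2+\frac1n\mathbb E\Pi_{11}\Pi_{22}
=\frac{(n+1)(2M-n-1)+n-1}{M(M-1)(M+2)}\ge\frac{4y(1-y)}{M+1}.
$$
The compression removes $q$ such columns, so
$$
\mathbb E\|\tau H\|^2-1=c^2(1-y-q\zeta)-1\le\frac{(n+1)(m+1)}{(2M-n-1)(M+1)}. \tag{7}
$$
Since $M\ge m$, this is at most $(n+1)/(2m-n-1)$.

To bound it by $5/9$, write $\alpha=n+1$ and $\beta=m+1\ge33$. As $q\ge0.3\alpha-1.5$, it suffices to show
$$
(2\beta-0.4\alpha-5)(\beta+0.3\alpha-1.5)-1.8\alpha\beta\ge0\qquad(0\le\alpha\le\beta).
$$
The left side is concave in $\alpha$ and positive at $\alpha=0$. At $\alpha=\beta$ it equals $0.28\beta^2-8.9\beta+7.5>0$. This proves (6).

**The coupling.** Define the operator $T$ by $TE_j=t_jE_j$. Let $Y_s$ be an independent stationary Ornstein–Uhlenbeck process with drift $-Y_s$ and covariance $T^2$. Then $W_s=\Xi_s+Y_s$ has drift $-W_s$ and covariance rate $2A_s$, where $A_s=\tau_s+T^2$.

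By martingale representation, on an enlarged probability space there is a standard Brownian motion $B'$ such that
$$
dW_s=-W_s\,ds+\sqrt2A_s^{1/2}dB'_s.
$$
Start $X'_0\sim\mathcal N(0,\Sigma)$ independently, and let
$$
dX'_s=-X'_s\,ds+\sqrt2\,\Sigma^{1/2}dB'_s.
$$
At every time, $(X'_s,W_s)$ couples $X-\bar X$ with $Y+\Xi$. By Itô's formula and stationarity,
$$
\frac d{ds}\mathbb E\|W_s-X'_s\|^2=-2\mathbb E\|W_s-X'_s\|^2+2\mathbb E\operatorname{tr}\big[(A^{1/2}-\Sigma^{1/2})^2\big],
$$
where $A=A_0$. Letting $s\to\infty$ gives
$$
\mathcal W^2(X,\bar X+Y+\Xi)\le\sum_j\Big(1+t_j^2+\sigma_j^2-2\sigma_j\,\mathbb E\langle E_j,A^{1/2}E_j\rangle\Big). \tag{8}
$$

**The square root.** Fix $j$, and write $e=E_j$, $t=t_j$ and $a=\sqrt v$. We must show $\mathbb E\langle e,A^{1/2}e\rangle\ge h_v(t)$.

Let $\nu$ be the expected spectral measure of $\tau$ at $e$. By (6), it has mean $1$ and second moment at most $1+v$. For $\theta>0$, Cauchy–Schwarz gives
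$$
\int\frac z{\theta^2+z}\,d\nu\ge\frac{(\int z\,d\nu)^2}{\int z(\theta^2+z)\,d\nu}\ge\frac1{\theta^2+1+v}.
$$
Therefore $R=\langle e,(\theta^2+\tau)^{-1}e\rangle$ satisfies
$$
\mathbb ER\le R_*:=\frac{\theta^2+v}{\theta^2(\theta^2+1+v)}.
$$
Since $A\succeq\tau+t^2e\otimes e$, the Sherman–Morrison formula and Jensen's inequality give
$$
\mathbb E\langle e,(\theta^2+A)^{-1}e\rangle\le\mathbb E\frac R{1+t^2R}\le\frac{R_*}{1+t^2R_*}=\big[(\theta^2+A_*)^{-1}\big]_{11},
\qquad A_*=\begin{pmatrix}1+t^2&a\\a&a^2\end{pmatrix}.
$$
The identity $\sqrt z=\frac2\pi\int_0^\infty\big(1-\frac{\theta^2}{\theta^2+z}\big)d\theta$ now shows that $\mathbb E\langle e,A^{1/2}e\rangle\ge[A_*^{1/2}]_{11}$.

Finally, $\det A_*=a^2t^2$, so
$$
A_*^{1/2}=\frac{A_*+atI}{\sqrt{\operatorname{tr}A_*+2at}}.
$$
Its first entry is $h_v(t)$. Substituting into (8) proves the lemma. ∎

### A.6 Proof of Lemma 6

Write $a=\sqrt v$ and $\rho(t)=\sqrt{1+(t+a)^2}$. Direct expansion gives
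$$
1+t^2-h_v(t)^2=\frac v{\rho(t)^2},\qquad\rho(t)-h_v(t)=\frac{a(t+a)}{\rho(t)}. \tag{9}
$$
In particular, $C_v(\sigma,t)=v/\rho(t)^2$ whenever $h_v(t)=\sigma$. The function $h_v$ is continuous, with $h_v(0)=\gamma$ and $h_v(t)\to\infty$ as $t\to\infty$.

**Part 2.** If $\sigma\le\gamma$, then $C_v(\sigma,0)=1-\psi_\gamma(\sigma)$. Otherwise choose $t$ with $h_v(t)=\sigma$. Then
$$
C_v(\sigma,t)\le\frac v{1+v}=1-\gamma^2=1-\psi_\gamma(\sigma).
$$

**Part 1.** Let $v=5/9$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The target is
$$
\delta(\sigma):=\mathbb E(1-\sigma|g|)_+^2=(1+\sigma^2)\big(2\Phi(1/\sigma)-1\big)+2\sigma\varphi(1/\sigma)-4\sigma\varphi(0),
$$
with $\delta(0)=1$. The function
$$
\delta(\sigma)-\sigma^2=1-2\sigma\mathbb E|g|-\mathbb E(\sigma|g|-1)_+^2
$$
is concave, while $C_v(\sigma,t)-\sigma^2$ is affine in $\sigma$. So for fixed $t$, it suffices to check $C_v(\sigma,t)\le\delta(\sigma)$ at the endpoints of an interval.

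We use $t=0$ on $[0,\frac12]$ and $t=\frac38$ on $[\frac12,1]$. Here $h_v(0)=0.80178\ldots$ and $h_v(\frac38)=0.94566\ldots$, which gives the following values.

| $\sigma$ | $t$ | $C_v(\sigma,t)$ | $\delta(\sigma)$ |
|---|---|---|---|
| $0$ | $0$ | $1$ | $1$ |
| $1/2$ | $0$ | $<0.4483$ | $>0.4492$ |
| $1/2$ | $3/8$ | $<0.4450$ | $>0.4492$ |
| $1$ | $3/8$ | $<0.2494$ | $>0.2535$ |

For $\sigma\ge1$, choose $t>3/8$ with $h_v(t)=\sigma$. The second expression in (9) increases with $t$ and exceeds $1/2$ at $t=3/8$. Hence $\rho(t)>\sigma+\frac12$, and
$$
\sigma C_v(\sigma,t)\le\frac59\cdot\frac{\sigma}{(\sigma+\frac12)^2}\le\frac{20}{81}<\delta(1).
$$
On the other hand, $\sigma\delta(\sigma)=2\int_0^1(1-z)^2\varphi(z/\sigma)\,dz$ increases with $\sigma$, so $\delta(1)\le\sigma\delta(\sigma)$. Thus $C_v(\sigma,t)\le\delta(\sigma)$. ∎
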